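\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{Coexisting Stable Rhythms in Goldbeter's Circadian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that Goldbeter's five-variable circadian model, a single negative feedback loop without delays, has three stable limit cycles for suitable positive parameters, and that their periods can be any three distinct positive numbers. With $q$ phosphorylation sites instead of two, $q+1$ periods can be prescribed. For Hill exponents above one, $q+1$ stable cycles (with periods no longer prescribed) also occur under the inequalities that Angeli and Sontag impose on the protein subsystem. Finally, if all parameters outside the phosphorylation chain are fixed, with static loop gain above one, then a suitable long chain produces any given number of small stable cycles. The examples come from singular limits and are not claimed to be physiological.
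\end{abstract}

\section{Introduction}

In Goldbeter's model of the {\em Drosophila\/} clock~\cite{G95}, the protein PER is phosphorylated twice, enters the nucleus, and represses its own gene. Angeli and Sontag~\cite{AS03} studied this loop through a scalar iteration, the spiderweb diagram of its steady-state characteristics. Their computation has a curious feature: the phosphorylation rates decide whether the characteristic of the protein subsystem exists, but they do not appear in its value. We ask how much dynamics can be hidden in these steps. In particular, can they give one loop several different rhythms?

The general theory does not answer this. The small-gain test of~\cite{AS03} excludes oscillations, its converses~\cite{AS08,E07} produce a periodic orbit for suitable delays, and the Poincar\'e--Bendixson theorem of~\cite{MPS} describes limit sets without counting them. Coexisting stable cycles have been found numerically in other biochemical models~\cite{DG82,GM85}, including the larger PER--TIM model~\cite{LG99} and a circadian clock coupled to the cell cycle~\cite{YG19}. Arbitrarily many have been proved to exist when one is free to design the reaction network~\cite{EK}, or the feedback function of a delay equation~\cite{Vas}. For steady states, unlimited multiplicity through multisite phosphorylation with shared enzymes is due to Thomson and Gunawardena~\cite{TG09}. We know of no earlier example of two stable cycles in Goldbeter's model itself.

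In this note the network and the rate laws are Goldbeter's, and only the constants and the number $q$ of sites are free. Section~\ref{sec-char} obtains $q+1$ stable limit cycles, for any Hill exponent above one, under the inequalities on the protein subsystem used in~\cite{AS03,AS08}. Section~\ref{sec-periods} drops those inequalities and obtains $q+1$ stable cycles with arbitrarily prescribed distinct periods. Section~\ref{sec-web} fixes every parameter that enters the spiderweb. If its fixed point is linearly unstable, the phosphorylation chain alone, again without those inequalities, can produce as many small stable cycles as desired. This applies to the example $v_s=0.5$ of~\cite{AS03}. All our counts are lower bounds.

The perturbation tools are classical, and the first two constructions start from conservative oscillators of the kind introduced by Goodwin~\cite{Go63}. The work lies in making the energy balance change sign many times when all constants must be positive.

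\section{The Model}

Call $x\mapsto Vx/(K+x)$, with $V,K>0$, a {\em Michaelis--Menten function}. The model with $q\geq1$ sites is
\begin{equation}\label{model}
\begin{aligned}
\dot M&=f(P_N)-\mu(M),\\
\dot P_0&=k_sM-J_0,\\
\dot P_i&=J_{i-1}-J_i\qquad(0<i<q),\\
\dot P_q&=J_{q-1}-k_1P_q+k_2P_N-\theta(P_q),\\
\dot P_N&=k_1P_q-k_2P_N .
\end{aligned}
\end{equation}
Here $M$ is the mRNA, $P_i$ is the protein carrying $i$ phosphates, and $P_N$ is the nuclear protein. The net phosphorylation rates are $J_i=\alpha_i(P_i)-\beta_i(P_{i+1})$, where $\alpha_i,\beta_i$ are Michaelis--Menten functions, and
\[
f(P)=\frac{v_sK_I^n}{K_I^n+P^n},\qquad
\mu(M)=\frac{v_mM}{k_m+M},\qquad
\theta(P)=\frac{v_dP}{k_d+P}.
\]
Goldbeter's model is the case $q=2$. We refer to $q$ and the $\alpha_i,\beta_i$ as the {\em chain}, and to the other ten parameters as the {\em core}. Goldbeter's core values are:
\begin{center}
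\begin{tabular}{|c|c|c|c|c|c|c|c|c|c|}
\hline
$v_s$&$K_I$&$n$&$v_m$&$k_m$&$k_s$&$v_d$&$k_d$&$k_1$&$k_2$\\ \hline
0.76&1&4&0.65&0.5&0.38&0.95&0.2&1.9&1.3\\ \hline
\end{tabular}
\end{center}

\subsubsection*{The Spiderweb}

Suppose that
\begin{equation}\label{ineq}
\begin{aligned}
v_d+\beta_i(\infty)&<\alpha_i(\infty)&&(0\leq i<q),\\
\alpha_{i-1}(\infty)+\beta_i(\infty)&<\alpha_i(\infty)+\beta_{i-1}(\infty)&&(0<i<q).
\end{aligned}
\end{equation}
Then the protein subsystem, with $k_sM$ replaced by a constant in $[0,v_d)$, has a globally asymptotically stable equilibrium (\cite{AS03} for $q=2$, \cite{AS08} in general). The spiderweb iteration $u\mapsto u^+$ is given, where defined, by
\[
\Gamma(u^+)=f(u),\qquad \Gamma(P)=\mu\bigl(\theta(k_2P/k_1)/k_s\bigr).
\]
These formulas involve only the core, and make sense whether or not~(\ref{ineq}) holds. There is a unique $P^*>0$ with $\Gamma(P^*)=f(P^*)$. Put $P_q^*=k_2P^*/k_1$, $J^*=\theta(P_q^*)$ and $M^*=J^*/k_s$. The {\em loop gain\/} is
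\begin{equation}\label{gain}
\gamma=\frac{|f'(P^*)|}{\Gamma'(P^*)}
=\frac{n(P^*)^n}{K_I^n+(P^*)^n}\Bigl(1+\frac{M^*}{k_m}\Bigr)\Bigl(1+\frac{P_q^*}{k_d}\Bigr).
\end{equation}

\subsubsection*{Perturbation Tools}

A {\em stable cycle\/} is a nonconstant periodic orbit whose nontrivial Floquet multipliers lie in the open unit disk. Periods are least periods. A {\em downward zero\/} of a function is a zero at which its derivative is negative. We use four standard facts about smooth systems; see~\cite{Fen} for (F2) and \cite[Chapter 4]{GH} for the methods behind the others. Remainders in expansions of vector fields and invariant manifolds are estimated together with their derivatives, on compact sets.

\begin{itemize}
\item[(F1)] A stable cycle persists, with nearby period, under perturbations that are $C^1$-small in its neighborhood.

\item[(F2)] Consider $\dot u=X(u,v,\eta)$, $\eta\dot v=Z(u,v,\eta)$, and let $v_0(u)$ be a branch of zeros of $Z(u,\cdot,0)$ along which $\partial Z/\partial v$ is Hurwitz. Over any compact set of $u$'s, and for small $\eta>0$, there is a locally invariant, normally attracting manifold $v=v(u,\eta)$. It has any prescribed finite smoothness in $(u,\eta)$, and $v(u,0)=v_0(u)$. Stable cycles on it are stable cycles of the full system.

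\item[(F3)] (Poincar\'e--Pontryagin.) Consider
\[
\dot S=y,\qquad \dot y=-g(S)+\eta Q(S,y)+O(\eta^2),
\]
where $g'>0$ and $g$ has a zero. Let $G$ be the primitive of $g$ with minimum $0$, and $H=y^2/2+G(S)$. For closed level curves $H=h$ put
\[
I(h)=\iint_{H<h}\frac{\partial Q}{\partial y}\,dS\,dy,
\qquad\text{so that}\qquad I'(h)=\oint_{H=h}\frac{\partial Q}{\partial y}\,dt .
\]
Each downward zero $h$ of $I$ gives a stable cycle for small $\eta>0$. As $\eta\to0$, the cycle and its period tend to the curve $H=h$ and its period.

\item[(F4)] Consider $\dot u=Au+\eps Q(u)+O(\eps^2)$, where $A$ has simple eigenvalues $\pm i\omega\neq0$ and the others have negative real part. Let $r$ be the modulus of a complex eigencoordinate for $i\omega$, and let $I(r)$ be the time average of $dr(Q)$ over the periodic orbit of $\dot u=Au$ of radius $r$. Each downward zero $r>0$ of $I$ gives a stable cycle near that orbit for small $\eps>0$.
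\end{itemize}
For (F4), apply the implicit function theorem to the return map, which in terms of $r$ and the stable component $w$ is
\[
(r,w)\mapsto\bigl(r+\tfrac{2\pi}{\omega}\eps I(r)+O(\eps|w|+\eps^2),\;e^{2\pi A/\omega}w+O(\eps)\bigr).
\]
These facts hold uniformly with respect to additional parameters in a compact set, and the cycles depend continuously on such parameters.

\section{Characteristics and Multiple Cycles}\label{sec-char}

The inequalities that give the protein subsystem a characteristic do not force the closed loop to have a unique rhythm.

\begin{proposition}
For $q=2$ and $n=4$, there are positive parameters satisfying~(\ref{ineq}) for which Goldbeter's model has three stable cycles.
\end{proposition}

We prove this for any number of sites.

\begin{theorem}\label{thm-char}
Let $q\geq1$ and $n>1$. The remaining parameters can be chosen positive, and satisfying~(\ref{ineq}), so that~(\ref{model}) has at least $q+1$ stable cycles.
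\end{theorem}

\begin{proof}
By (F1), it suffices to find the cycles in the open orthant when $\theta\equiv v_d$, all $\beta_i\equiv0$, and $v_d<\alpha_0(\infty)<\dots<\alpha_{q-1}(\infty)$. Afterwards one takes $k_d$ and the $\beta_i(\infty)$ small and positive.

\medskip\noindent{\em Reduction to the plane.}
The logarithmic derivative of $|f'|$ is
\[
\frac1P\Bigl(n-1-\frac{2nP^n}{K_I^n+P^n}\Bigr),
\]
so $|f'|$ has a unique maximum, which is nondegenerate. Let $v_m$ be the value of $f$ at that point, and put $g(S)=v_m-f(S/2)$. Then $g'$ is maximal at the zero $S^*$ of $g$. Choose $v_s/K_I$ so that $g'(S^*)=1$. Multiplying $v_s$ and $K_I$ by a large common factor, we may assume that $G(0)>1/2$. The compact region $H\leq1/2$ then lies in $S>0$.

Given positive $\rho,c_i,\delta_i$, set $V_i=2+\delta_i$ and
\[
k_s=v_d=1,\qquad k_m=\frac{\eta}{v_m},\qquad k_1=k_2=\frac1{2\eta\rho},\qquad
\alpha_i(P)=\frac{V_iP}{\eta c_i/V_i+P}.
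\]
Use as variables $y=M-1$, the total protein $S=P_0+\dots+P_q+P_N$, the rates $J_i=\alpha_i(P_i)$, and $D=P_q-P_N$. With $J_{-1}=M$ and $P_i=\eta c_iJ_i/(V_i(V_i-J_i))$, the equations become
\begin{align*}
\dot S&=y,&
\dot y&=-g\Bigl(S-D-\sum_{i<q}P_i\Bigr)+\frac{\eta}{k_m+1+y},\\
\eta c_i\dot J_i&=(V_i-J_i)^2(J_{i-1}-J_i),&
\eta\dot D&=\eta(J_{q-1}-1)-D/\rho .
\end{align*}
For $|y|<1$, the fast linearization at $J_i=M$, $D=0$ is triangular with negative diagonal. On the manifold given by (F2) we have $J_i=M+O(\eta)$ and $D=\eta\rho y+O(\eta^2)$. Thus we are in the situation of (F3), with
\[
\frac{\partial Q}{\partial y}
=g'(S)\Bigl(\rho+\sum_{i<q}\frac{c_i}{(1+\delta_i-y)^2}\Bigr)-\frac1{(1+y)^2}.
\]
Label the level $h\in(0,1/2)$ by $\xi=1-\sqrt{2h}$, and define, integrating over $H<h$,
\[
A(\xi)=\iint g',\qquad
E_\delta(\xi)=\iint\frac{g'}{(1+\delta-y)^2},\qquad
B(\xi)=\iint\frac{1-g'}{(1-y)^2}.
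\]
Since the region is symmetric in $y$,
\begin{equation}\label{mel1}
I=\rho A-B+\sum_{i<q}c_iE_{\delta_i}-E_0 .
\end{equation}

\medskip\noindent{\em Behavior near $\xi=0$.}
Write $s=S-S^*$, and let $\asymp$ mean that the ratio lies between two positive constants. On the level curve, $1-y^2=\xi(2-\xi)+2G(S)$. Near the point $(S^*,1)$ we therefore have $1-y\asymp\xi+s^2$, as well as $1-g'\asymp s^2$ and $dt\asymp ds$. The rest of the curve makes bounded contributions to the derivatives of our integrals. Hence, for small $\xi>0$ and $\delta\geq0$,
\begin{align*}
-B'(\xi)&\asymp\int_{\R}\frac{s^2\,ds}{(\xi+s^2)^2}\asymp\xi^{-1/2},\\
-E_\delta'(\xi)&\asymp\int_{\R}\frac{ds}{(\delta+\xi+s^2)^2}\asymp(\delta+\xi)^{-3/2}.
\end{align*}
It follows that $B(0)$ is finite and positive, that $E_0(\xi)\to\infty$ as $\xi\to0$, and that
\begin{equation}\label{est}
B(0)-B(\xi)\asymp\sqrt\xi,\qquad
E_\delta(0)\asymp E_\delta(0)-E_\delta(\delta)\asymp\delta^{-1/2}.
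\end{equation}
The function $A$, and $E_\delta$ for each $\delta>0$, are Lipschitz up to $\xi=0$.

\medskip\noindent{\em Alternating the signs.}
We claim that for each $k\geq0$ there is a function $\Psi=\rho A-B+\sum c_iE_{\delta_i}$, with $k$ terms in the sum, positive constants and distinct $\delta_i$, such that $\Psi(0)=0$ and $\Psi$ has signs $+,-,\dots,+$ at some points $\xi_1>\dots>\xi_{2k+1}>0$.

By~(\ref{est}), any function of this form that vanishes at $0$ satisfies $\Psi(\xi)\asymp\sqrt\xi$ for small $\xi$. For $k=0$ we may therefore take $\rho=B(0)/A(0)$. To pass from $k$ to $k+1$, let
\[
\widetilde\Psi=\Psi+K\delta\Bigl(E_\delta-\frac{E_\delta(0)}{A(0)}A\Bigr).
\]
There are $C,c>0$, independent of $K$ and of small $\delta$, with
\[
\widetilde\Psi(\delta)\leq (C-cK)\sqrt\delta+CK\delta^{3/2}.
\]
Fix $K>C/c$ and take $\delta$ small, so that $\widetilde\Psi(\delta)<0$. The added term is uniformly $O(\sqrt\delta)$, as is the change in the coefficient of $A$. So the old signs persist and that coefficient stays positive. Finally $\widetilde\Psi(0)=0$, so $\widetilde\Psi$ is positive at some point below $\delta$. This proves the claim.

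Take $k=q-1$, and make three further changes, each small enough to preserve the signs already obtained.
\begin{enumerate}
\item Decrease $\rho$. The value at $0$ becomes negative, which gives a new point with sign $-$.
\item Add $aE_0$ with $a>0$. Since $E_0\to\infty$, this gives a new point with sign $+$.
\item Replace $aE_0$ by $(1+a)E_\delta-E_0$ with a new small $\delta>0$. The function now tends to $-\infty$ at $0$, which gives a last point with sign $-$.
\end{enumerate}
The result has the form~(\ref{mel1}), and has signs $+,-,\dots,+,-$ at $2q+2$ increasing values of $h$. By Sard's theorem applied to $I/A$, one more small change of $\rho$ makes all its zeros simple. At least $q+1$ of them are then downward zeros in $h$. Number the terms so that $\delta_0<\dots<\delta_{q-1}$, and apply (F3).
\end{proof}

In these examples $k_sM$ exceeds $v_d$ during part of each cycle. So the additional restriction that~\cite{AS03} places on the mRNA subsystem fails, as it does for Goldbeter's own values.

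\section{Prescribing the Periods}\label{sec-periods}

The preceding construction gives no control over the periods. Without~(\ref{ineq}), they can be chosen freely.

\begin{proposition}
For $q=2$ and $n=4$, there is one set of positive parameters for which Goldbeter's model has stable cycles with periods of exactly $8$, $12$ and $24$ hours.
\end{proposition}

These numbers play no special role.

\begin{theorem}\label{thm-periods}
Let $q\geq1$, $n>0$, and $0<T_0<T_1<\dots<T_q$. The remaining parameters can be chosen positive so that~(\ref{model}) has stable cycles of periods exactly $T_0,\dots,T_q$.
\end{theorem}

The idea is to let $P_{q-1},\dots,P_0$ act as reservoirs that fill one after another as protein accumulates. Each time a reservoir starts to fill, the nuclear protein briefly lags behind the total, and this lag feeds energy into the oscillation. The degradation of mRNA removes energy. We balance the two once for each reservoir, and once more for an orbit too small to reach any of them.

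\begin{proof}
Multiplying all rates by one factor rescales time. So we may assume that $T_0=2\pi$, and we need only realize the ratios $T_j/T_0$.

\medskip\noindent{\em A limiting system.}
Let $\eta$, $R_0,\dots,R_q$, and $c_i,\delta_i$ ($0\leq i<q$) be positive. For $x_0,\dots,x_{q-1}>0$ and $x_q,x_{q+1}\in\R$, define
\begin{gather*}
p_i=\delta_i-\frac{c_i}{x_i}\quad(i<q),\qquad p_q=2x_q,\qquad p_{q+1}=2x_{q+1},\\
J_i=\frac{p_i-p_{i+1}}{\eta R_i}\quad(0\leq i\leq q).
\end{gather*}
With $J_{-1}=M>0$, consider
\begin{equation}\label{ladder}
\begin{aligned}
\dot M&=-p_{q+1}+\eta/M,&\qquad \dot x_i&=J_{i-1}-J_i\quad(i<q),\\
\dot x_q&=J_{q-1}-J_q-1,&\dot x_{q+1}&=J_q .
\end{aligned}
\end{equation}
This is a limit of systems~(\ref{model}). Indeed, for large $L$ write $P_i=x_i$ for $i<q$, $P_q=L+x_q$ and $P_N=L+x_{q+1}$, and take
\begin{gather*}
K_I=L,\qquad v_s=2v_m=\frac{8L}{n},\qquad k_m=\frac\eta{v_m},\\
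k_s=v_d=k_d=1,\qquad k_1=k_2=\frac2{\eta R_q}.
\end{gather*}
Let $\alpha_i=u_i/(\eta R_i)$ and $\beta_i=u_{i+1}/(\eta R_i)$, where
\[
u_i(P)=\frac{(2L+\delta_i)P}{c_i/(2L+\delta_i)+P}\quad(i<q),\qquad
u_q(P)=\frac{2L^3P}{L^3+P}.
\]
Up to errors $O(1/L)$, we have $u_i(P_i)=2L+p_i$, $f(P_N)=v_m-p_{q+1}$, $\mu(M)=v_m-\eta/M$ and $\theta(P_q)=1$. Thus~(\ref{model}) converges to~(\ref{ladder}) in $C^1$ on compact sets.

\medskip\noindent{\em Reduction to the plane.}
The slow variables $S=\sum x_i$ and $y=M-1$ satisfy
\[
\dot S=y,\qquad \dot y=-p_{q+1}+\eta/(1+y).
\]
As fast variables we take the differences $p_i-p_{i+1}$. When they vanish, the common value of the $p_i$ is $g(S)$, where $g$ is the inverse of the increasing diffeomorphism
\[
(-\infty,\min\delta_i)\to\R,\qquad p\mapsto p+\sum_{i<q}\frac{c_i}{\delta_i-p}.
\]
At such a point put
\[
C_i=\frac{dx_i}{dp_i}>0,\qquad C=\sum_{i=0}^{q+1}C_i=\frac1{g'},\qquad
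w_i=\frac{C_0+\dots+C_i}{C}.
\]
The fast linearization is $-\mathsf D\,{\rm diag}(1/C_i)\,\mathsf D^T{\rm diag}(1/R_i)$, where $\mathsf D$ is the surjective map $(p_i)\mapsto(p_i-p_{i+1})$. This is minus a product of two positive definite matrices, so it is Hurwitz and (F2) applies.

On the invariant manifold, write $p_i=g(S)+\eta\pi_i(S,y)+O(\eta^2)$. The identity $\sum x_i=S$ gives $\sum C_i\pi_i=0$, and invariance gives $\dot x_i=C_iy/C+O(\eta)$. Adding the equations for $x_{i+1},\dots,x_{q+1}$, we find
\[
\pi_i-\pi_{i+1}=R_i\bigl(\chi_i+(1-w_i)y\bigr),
\]
where $\chi_i=1$ for $i<q$ and $\chi_q=0$. Summation by parts turns $\sum C_i\pi_i=0$ into $\pi_{q+1}=-\sum_{i\leq q}w_i(\pi_i-\pi_{i+1})$. So (F3) applies for $0<h<1/2$, with
\begin{equation}\label{div2}
\frac{\partial Q}{\partial y}=\phi(S)-\frac1{(1+y)^2},\qquad
\phi=\sum_{i=0}^qR_iw_i(1-w_i).
\end{equation}

\medskip\noindent{\em Concentrating the lags.}
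Fix thresholds $0<b=s_1<\dots<s_q$ and weights $\rho_0,\dots,\rho_q>0$. We choose the constants, in terms of a small $\eps$, so that $g(S)\to\min(S,b)$ and $\phi$ tends to $\rho_0{\bf 1}_{S<b}$ plus point masses $\rho_j$ at the $s_j$.

Put $\Delta_j=s_{j+1}-s_j$ and $d_j=\eps^j$ for $0<j<q$. Put also $\Delta_0=\Delta_q=1$, $d_q=0$ and $\Delta=\sum_{j=0}^q\Delta_j$. Take
\[
\delta_{q-j}=b+d_j,\qquad c_{q-j}=\Delta_j\eps^j\qquad(1\leq j\leq q).
\]
In terms of $\xi=b-g(S)>0$,
\[
S=b-\xi+z,\qquad z=\sum_{j=1}^q\frac{\Delta_j\eps^j}{\xi+d_j},\qquad
C_{q-j}=\frac{\Delta_j\eps^j}{(\xi+d_j)^2}.
\]
Since $z\xi\leq\Delta\eps$, we have $0\leq\min(S,b)-g(S)=\min(z,\xi)\leq\sqrt{\Delta\eps}$. Subtracting $s_j=b+\Delta_1+\dots+\Delta_{j-1}$ from $S$ gives
\begin{equation}\label{where}
-\Delta\,\xi\,\eps^{1-j}\leq S-s_j\leq\Delta\,\eps^j/\xi .
\end{equation}

Fix $j\in\{1,\dots,q\}$, and let $B_j=C_0+\dots+C_{q-j}$ and $A_j=C-B_j$. Thus $w_{q-j}=B_j/(A_j+B_j)$. Recalling that $C_q+C_{q+1}=1$, we have
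\begin{equation}\label{AB}
\frac{\Delta_{j-1}\eps^{j-1}}{(\xi+\eps^{j-1})^2}\leq A_j\leq\Delta\eps^{1-j},\qquad
\frac{\Delta_j\eps^j}{(\xi+\eps^j)^2}\leq B_j\leq\frac{\Delta\eps^j}{\xi^2}.
\end{equation}
For each $a>0$, (\ref{where}) and~(\ref{AB}) show that $B_j/A_j=O(\eps)$ on $S\leq s_j-a$, and that $A_j/B_j=O(\eps)$ on $S\geq s_j+a$. Hence
\[
\phi_j:=\eps^{-1/2}w_{q-j}(1-w_{q-j})
\]
tends to zero uniformly away from $s_j$. To find its mass, substitute $\xi=\eps^{j-1/2}u$. Since $|dS|=C\,d\xi$,
\[
\phi_j\,|dS|=\eps^{j-1}\frac{A_jB_j}{A_j+B_j}\,du .
\]
By~(\ref{AB}), this density is at most $\Delta\min(1,u^{-2})$. For fixed $u>0$, the explicit formulas give $\eps^{j-1}A_j\to\Delta_{j-1}$ and $\eps^{j-1}B_j\to\Delta_j/u^2$, while $S\to s_j$ by~(\ref{where}). By dominated convergence, $\phi_j\,dS$ tends weakly to a point mass at $s_j$ of size
\[
m_j=\int_0^\infty\frac{\Delta_{j-1}\Delta_j\,du}{\Delta_{j-1}u^2+\Delta_j}
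=\frac\pi2\sqrt{\Delta_{j-1}\Delta_j}.
\]
Accordingly we take $R_{q-j}=\rho_j/(m_j\sqrt\eps)$. For the nuclear step, $1-w_q=A_1/(2(A_1+B_1))$ tends to $1/2$ for $S<b$ and to $0$ for $S>b$, so we take $R_q=4\rho_0$.

Let $Y(S)=\sqrt{2(h-G(S))}$. By~(\ref{div2}), the function $I$, its derivative, and the unperturbed period are
\[
\int 2Y\Bigl(\phi-\frac1{1-Y^2}\Bigr)dS,\qquad
\int\frac2Y\Bigl(\phi-\frac{1+Y^2}{(1-Y^2)^2}\Bigr)dS,\qquad
\int\frac{2\,dS}Y,
\]
taken between the zeros of $Y$. As $\eps\to0$, $G$ converges locally in $C^1$ to $G_0(S)=\int_0^S\min(s,b)\,ds$. Put $e_j=G_0(s_j)$, and let $h$ range over a compact subset of $(0,1/2)$ avoiding the $e_j$. The endpoints of integration then stay away from the $s_j$. Near them $\phi$ is uniformly bounded, and $1/Y$ is at most a constant times the inverse square root of the distance to the endpoint. We may therefore pass to the limit in all three integrals, uniformly in $h$ and in bounded sets of weights. So $I$ converges in $C^1$ on such sets to
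\begin{equation}\label{mel2}
I_0(h)=F_0(h)+\sum_{j=1}^q2\rho_j\sqrt{2(h-e_j)_+},
\end{equation}
where
\[
F_0(h)=\iint_{y^2/2+G_0(S)<h}\Bigl(\rho_0{\bf 1}_{S<b}-\frac1{(1+y)^2}\Bigr)dS\,dy .
\]
The period converges to the period $T(h)$ of $\ddot S=-\min(S,b)$.

\medskip\noindent{\em Placing the zeros.}
For $h\leq e_1=b^2/2$ we have $T(h)=2\pi$. For larger $h$, define $\psi\in(0,\pi/2)$ by $\cos\psi=b/\sqrt{2h}$. The orbit spends time $2\pi-2\psi$ in $S<b$, and time $2\tan\psi$ in $S>b$. So $T$ depends only on $h/b^2$, and increases strictly from $2\pi$ to $\infty$ on $h\geq e_1$. Fix $b$ so small that the solutions $h_j$ of $T(h_j)=T_j$, $1\leq j\leq q$, satisfy
\[
e_1<h_1<\dots<h_q<1/2.
\]

The function $F_0$ is $C^1$ and strictly concave. Indeed, $F_0'$ equals $\rho_0$ times the time spent in $S<b$, which is nonincreasing in $h$, minus
\[
\oint\frac{dt}{(1+y)^2}
=\frac{2\pi}{(1-2h)^{3/2}}
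+\int_{y^2<2h}\Bigl(\frac1b-\frac1{\sqrt{2h-y^2}}\Bigr)_{\!+}\frac{dy}{(1+y)^2},
\]
which is strictly increasing. (To obtain this formula, use $dt=|dy/\min(S,b)|$.)

Let $F_j$ be~(\ref{mel2}) with the sum stopped at $j$. Given $h_0>0$ and $e_j<h_j$, the equations $F_j(h_j)=0$ determine $\rho_0,\dots,\rho_q$ successively. We want
\begin{equation}\label{want}
\rho_j>0\quad\text{and}\quad F_j'(h_j)<0\qquad(0\leq j\leq q).
\end{equation}
Consider first the borderline choice $h_0=e_1$, and $e_j=h_{j-1}$ for $j\geq2$. Clearly $\rho_0>0$, and $F_0'(h_0)<0$ because $F_0$ is strictly concave and vanishes at $0$ and $h_0$. Suppose that~(\ref{want}) holds up to $j-1$. Then $F_{j-1}$ is strictly concave on $[h_{j-1},1/2)$, so $F_{j-1}(h_j)<0$ and $\rho_j>0$. Now $F_j$ is strictly concave on the same interval and vanishes at $h_{j-1}$ and $h_j$, so $F_j'(h_j)<0$. This proves~(\ref{want}) for the borderline choice.

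By continuity, (\ref{want}) survives a small decrease of $h_0$ and a small increase of $e_2,\dots,e_q$. We fix such values, and hence the thresholds $s_j$. Now
\[
0<h_0<e_1<h_1<e_2<\dots<e_q<h_q<1/2,
\]
so $I_0=F_j$ near $h_j$, and every $h_j$ is a downward zero of $I_0$.

\medskip\noindent{\em Exact periods.}
Let $\lambda$ range over a small closed box centered at $(h_1,\dots,h_q)$. Keep the thresholds fixed, and choose the weights $\rho_j(\lambda)>0$, continuously in $\lambda$, so that $h_0,\lambda_1,\dots,\lambda_q$ are downward zeros of $I_0$. Take $\eps$ small, then $\eta$ small, and then $L$ large. By (F1)--(F3), for every $\lambda$ in the box, system~(\ref{model}) has $q+1$ stable cycles in the open orthant. Their periods $t_0(\lambda),\dots,t_q(\lambda)$ are continuous, and uniformly as close as we wish to $2\pi,T(\lambda_1),\dots,T(\lambda_q)$.

Since $T$ is strictly increasing near $h_j$ for $j\geq1$, the function $t_j/t_0-T_j/T_0$ has opposite signs on the two faces of the box normal to the $j$th axis. By the Poincar\'e--Miranda theorem, these $q$ functions have a common zero.
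\end{proof}

\section{Back to the Spiderweb}\label{sec-web}

So far we have also adjusted the core. We now fix it, and vary only the chain. The two values $v_s=0.4$ and $v_s=0.5$ examined in~\cite{AS03} fall on opposite sides of a sharp alternative.

\begin{proposition}\label{prop-web}
Let the core parameters other than $v_s$ have Goldbeter's values.
\begin{itemize}
\item If $v_s\leq0.495$, no chain produces a nonconstant periodic solution.
\item If $v_s\geq0.498$, then for every $\nu$ some chain produces at least $\nu$ stable cycles.
\item If $v_s=0.76$, a chain with $2\nu+3$ sites suffices for this.
\end{itemize}
\end{proposition}

This follows from the next theorem. Part (a) is the small-gain argument of~\cite{AS03}, combined with a property of Hill functions known from~\cite{E07}. We include it to show that part (b) is sharp. The number $q_0$ in (b) comes from the classical secant condition~\cite{TO78}.

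\begin{theorem}\label{thm-web}
Fix positive core parameters, with loop gain $\gamma$.
\begin{itemize}
\item[(a)] If $\gamma\leq1$ and $n>1$, then~(\ref{model}) has no nonconstant nonnegative periodic solution, whatever the chain.
\item[(b)] If $\gamma>1$, let $q_0\geq3$ be an integer with $\gamma\cos^{q_0}(\pi/q_0)>1$. For all $\nu\geq1$ and $q\geq q_0+2\nu$, there is a chain with $q$ sites for which~(\ref{model}) has at least $\nu$ stable cycles.
\end{itemize}
\end{theorem}

Such a $q_0$ exists because $\cos^k(\pi/k)\to1$. The cycles constructed in (b) have small amplitude. The chains admit a steady state with flux $J^*$, but they work close to saturation and do not satisfy~(\ref{ineq}).

\begin{proof}
(a) A nonnegative periodic solution is positive, as one checks successively for $M,P_0,\dots,P_N$. Let $X$ and $Y$ be the maximum and minimum of $P_N$. If $X=Y$, the equations, read from the last one upward, show that the solution is constant. So suppose that $X>Y$.

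At a maximum of a protein variable its derivative vanishes, and replacing the other variables by their maxima can only increase its right-hand side. Adding the resulting inequalities gives $\theta(\max P_q)\leq k_s\max M$. Also $k_2X\leq k_1\max P_q$ and $\mu(\max M)\leq f(Y)$. Thus $\Gamma(X)\leq f(Y)$, and similarly $\Gamma(Y)\geq f(X)$. In particular $Y<P^*<X$.

Choose units with $P^*=1$. Since $1/\Gamma$ is affine in $1/P$ and $1/f$ is affine in $P^n$, the two inequalities read
\[
1-1/X\leq\gamma(1-Y^n)/n,\qquad 1/Y-1\leq\gamma(X^n-1)/n .
\]
Use $\gamma\leq1$, take reciprocals, and add. The result is $U(X)\geq U(Y)$, where $U(P)=P/(P-1)-n/(P^n-1)$. However,
\[
2U(e^{2x})-(n+1)=\coth x-n\coth nx
\]
has the sign of $-x$, because $x\coth x$ is even and increases for $x>0$. So $U(X)<U(Y)$, a contradiction.

\medskip
(b) {\em Stages that a chain can imitate.}
Cut the chain out of the loop and linearize the equations for $M,P_q,P_N$ at $M^*,P_q^*,P^*$. The input is the deviation of $J_{q-1}$ from $J^*$, and the output, denoted $z_{-1}$, is the deviation of $k_sM$ from $J^*$. The transfer function is
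\[
\frac{k_sk_1f'}{(s+\mu')\bigl(s^2+(k_1+k_2+\theta')s+k_2\theta'\bigr)}
=\frac{-\gamma}{(1+\tau_{-3}s)(1+\tau_{-2}s)(1+\tau_{-1}s)},
\]
with $\tau_{-3},\tau_{-2},\tau_{-1}>0$, since the quadratic has negative real roots. Close the loop through stages
\begin{equation}\label{stages}
\sigma_k(z_k)\,\dot z_k=z_{k-1}-z_k\qquad(0\leq k\leq q_0),
\end{equation}
using $z_{q_0}$ as the input. Suppose that each $\sigma_k(z)$ is a nonempty sum of terms $c_i/(\delta_i-z)^2$, with $c_i,\delta_i>0$ and $z<\delta_i$, and that there are $q$ terms in all. We claim that any finite set of stable cycles of this system can be reproduced in~(\ref{model}).

Number the terms $0,\dots,q-1$ so that the stages form consecutive blocks. For small $\zeta>0$ let
\[
u_i(P)=\frac{(J^*+\zeta\delta_i)P}{\zeta^2c_i/(J^*+\zeta\delta_i)+P}.
\]
If $i$ is last in its block, take $\alpha_i=u_i$ and $\beta_i=0$. Otherwise take $\alpha_i=(1+1/\eta)u_i$ and $\beta_i=u_{i+1}/\eta$. Put $P_i=\zeta x_i$ for $i<q$, and divide the deviations of $M,P_q,P_N$ by $\zeta$. With $p_i=\delta_i-c_i/x_i$, we have $u_i(P_i)=J^*+\zeta p_i+O(\zeta^2)$. As $\zeta\to0$, the system converges to the linearized core coupled to
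\[
\dot x_i=j_{i-1}-j_i .
\]
Here $j_{-1}=z_{-1}$, $j_i=p_i$ at the end of a block, and $j_i=p_i+(p_i-p_{i+1})/\eta$ elsewhere.

For small $\eta$, the differences $p_i-p_{i+1}$ within blocks are fast variables, with Hurwitz linearization as in Section~\ref{sec-periods}. When all $p_i$ in block $k$ equal $z_k$, the block total is $\sum c_i/(\delta_i-z_k)$, and its time derivative is $z_{k-1}-z_k$. So the reduced system is~(\ref{stages}). The claim follows from (F1) and (F2): take $\eta$ small, then $\zeta$ small, and finally replace the vanishing $\beta_i$ by small Michaelis--Menten functions.

A positive constant $\tau$ is also allowed as a term, since it is the limit of $\tau\delta^2/(\delta-z)^2$ as $\delta\to\infty$. A constant can be split into several terms. It is therefore enough to find $\nu$ stable cycles using one constant in each stage and at most $2\nu-1$ other terms.

\medskip\noindent{\em A linear center.}
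If $\sigma_k\equiv\tau_k$, the closed loop is a linear system $\dot u=Au$ with characteristic equation
\begin{equation}\label{charpol}
\prod_{l=-3}^{q_0}(1+\tau_ls)+\gamma=0 .
\end{equation}
Take $\tau_0$ smaller than the three core constants, and $\tau_1=\dots=\tau_{q_0}=\tau$ larger than all of them. As $\tau\to\infty$, one root satisfies $\tau s\to-1+\gamma^{1/q_0}e^{i\pi/q_0}$, which has positive real part. Fix $\tau$ so large that $A$ is unstable, and then increase $\tau_{q_0}$ alone. As $\tau_{q_0}\to\infty$, one root is asymptotic to $-(1+\gamma)/\tau_{q_0}$ and the others tend to the numbers $-1/\tau_l$, $l<q_0$. So there is a largest value of $\tau_{q_0}$ at which $A$ is not Hurwitz, and we fix this value.

All roots now have real part at most zero, and some are imaginary. Zero is not a root, and the modulus of the product in~(\ref{charpol}) increases strictly along the positive imaginary axis. Hence there is exactly one imaginary pair $\pm i\omega$. It is simple, because $\sum_l\tau_l/(1+i\omega\tau_l)$ has positive real part.

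Let $\kappa_k$ be the real part of $\partial s/\partial\tau_k$ at the root $s=i\omega$. Differentiating~(\ref{charpol}),
\[
{\rm Re}\Bigl(\frac{\partial s}{\partial\tau_k}\Bigr)^{-1}
=-{\rm Re}\sum_l\frac{\tau_l(1+i\omega\tau_k)}{i\omega(1+i\omega\tau_l)}
=\sum_l\frac{\tau_l(\tau_l-\tau_k)}{1+\omega^2\tau_l^2}.
\]
Since $\tau_0$ is the smallest constant and $\tau_{q_0}$ the largest,
\begin{equation}\label{signs}
\kappa_0>0>\kappa_{q_0}.
\end{equation}
Thus a positive term can act with either sign, according to the stage in which it is placed.

\medskip\noindent{\em Perturbing the center.}
Take $\sigma_k(z)=\tau_k+\eps\varphi_k(z)$. In the notation of (F4), the $z_k$ component of $Q$ is $-\varphi_k(z_k)(Au)_k/\tau_k$, and the core components vanish. Let $v$ and $\ell$ be right and left eigenvectors for $i\omega$, with $\ell v=1$, and let $r=|2\ell u|$. First-order perturbation of the eigenvalue gives $\kappa_k={\rm Re}(-i\omega\ell_kv_k/\tau_k)$. In particular $v_0$ and $v_{q_0}$ are nonzero.

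On the orbit $u={\rm Re}(re^{i\omega t}v)$ we have $z_k=r|v_k|\cos\psi$ and $(Au)_k=-\omega r|v_k|\sin\psi$, where $\psi=\omega t+\arg v_k$. Averaging $dr(Q)={\rm Re}(2e^{-i\omega t}\ell Q)$ yields
\[
I(r)=r\sum_k\frac{\kappa_k}{\pi}\int_0^{2\pi}\varphi_k\bigl(r|v_k|\cos\psi\bigr)\sin^2\psi\,d\psi .
\]
Let $a_0,\dots,a_{2\nu-1}$ be any real numbers. For each nonzero $a_l$, use~(\ref{signs}) to pick $k\in\{0,q_0\}$ with $a_l/\kappa_k>0$, and include in $\varphi_k$ the term
\[
\frac{a_l}{\kappa_k}\Bigl(1-\frac{lz}{|v_k|}\Bigr)^{-2}.
\]
The term with $l=0$ merges with the constant $\tau_k$. The others have the allowed form, and there are at most $2\nu-1$ of them. For small $r$ we obtain
\[
\frac{I(r)}r=\sum_{l=0}^{2\nu-1}a_l\Phi(lr),\qquad
\Phi(x)=\frac1\pi\int_0^{2\pi}\frac{\sin^2\psi\,d\psi}{(1-x\cos\psi)^2}
=\sum_{j\geq0}b_jx^{2j},
\]
where expanding the integrand shows that every $b_j$ is positive.

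The coefficient of $r^{2j}$ in $I(r)/r$ is $b_j\sum_la_ll^{2j}$, with $0^0=1$. By Vandermonde's determinant, the first $2\nu$ of these coefficients can be prescribed. Choose them to be those of
\[
\prod_{j=1}^{2\nu-1}(j\varrho^2-r^2),
\]
where $\varrho>0$ is small. The $a_l$ stay bounded as $\varrho\to0$. Therefore $\varrho^{2-4\nu}I(\varrho x)/(\varrho x)$ converges, in $C^1$ on compact sets, to $\prod_{j=1}^{2\nu-1}(j-x^2)$. This polynomial has the $\nu$ downward zeros $1,\sqrt3,\dots,\sqrt{2\nu-1}$. So $I$ has $\nu$ positive downward zeros for small $\varrho$, and (F4) completes the proof.
\end{proof}

To deduce Proposition~\ref{prop-web}, note that both $v_s=(1+(P^*)^4)\Gamma(P^*)$ and the gain~(\ref{gain}) increase with $P^*$. Substituting Goldbeter's values in these rational expressions gives, after rounding:
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$P^*$&0.40&0.41&0.80\\ \hline
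$v_s$&0.4952&0.4978&0.7197\\ \hline
$\gamma$&0.920&1.035&20.25\\ \hline
\end{tabular}
\end{center}
Hence $\gamma<1$ for $v_s\leq0.495$, and $\gamma>1$ for $v_s\geq0.498$. At $v_s=0.76$ we have $\gamma>8=\sec^3(\pi/3)$, so we may take $q_0=3$.

\end{document}
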